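# Random linear under-determined systems with jointly sparse solutions – exact large deviations and symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic derived block-length dependent exponents that bound the failure and success probabilities of $\ell_2/\ell_1$-optimization for a fully random system matrix. We ask whether these exponents survive when $d$ jointly sparse vectors are all measured by one Gaussian matrix. We find the exact exponent of this problem for every $d$, on both sides of the phase transition. For isotropically spread signals it equals Stojnic's expression everywhere below the threshold and on an interval above it. Further above the threshold the agreement ends, for every $d\ge2$, and failure becomes exponentially more likely than in the block model. For large $d$ the failure exponent is logarithmic in $d$, whereas Stojnic's is linear.

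**Index Terms: Linear systems of equations; jointly sparse solutions; $\ell_2/\ell_1$-optimization; large deviations.**

## 1 Introduction

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. Let $\tilde X$ be an $n\times d$ matrix with exactly $k$ nonzero rows, say the first $k$. One tries to recover $\tilde X$ by solving
$$\min\ \sum_{i=1}^n|X_i|\quad\text{subject to}\quad AX=A\tilde X,\tag{1}$$
where $X_i$ is the $i$-th row. Let $P_{cor}$ be the probability that $\tilde X$ is the unique solution, and put $P_{err}=1-P_{cor}$. With $u_i=\tilde X_i/|\tilde X_i|$, our asymptotic regime is
$$d\text{ fixed},\qquad \frac kn\to\beta,\qquad \frac mn\to\alpha\in(\beta,1),\qquad \Sigma_n:=\frac1n\sum_{i\le k}u_iu_i^T\to\Sigma\succ0 .$$
We call the signal *isotropic* if $\Sigma=\beta I/d$. Independent uniform directions have this property almost surely.

Program (1) is $\ell_2/\ell_1$-optimization with block length $d$ and system matrix $A\otimes I_d$. Stojnic [1] studies the *block model*, in which the system matrix has $md\times nd$ independent entries, and mentions joint sparsity as a related problem. His exponents improve quickly with $d$. Do they still describe recovery when one matrix is reused $d$ times?

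Theorem 2 gives the exact exponent of (1) for every $\Sigma$. For isotropic signals, Theorems 3 and 4 show that the answer is yes below and slightly above the threshold. Theorems 5 and 6 show that it is no when $\alpha$ is close to $1$ or $d$ is large.

Earlier work on (1) includes the deterministic analysis in [3] and the average-case bounds in [4]. The latter decay exponentially in $d$, but are over random signals for a fixed good matrix. The role of $\Sigma_n$ appears in [5]. Message passing [6] and a recent min-max theorem for matrix variables [7] address typical behaviour, and we do not claim the location of the threshold as new. For $d=1$, exact exponents come from polytope angles [8, 9]. We know of no exact exponent for (1) with $d\ge2$.

The two tools of [1], Gordon's comparison and the Crofton formula, do not apply to $A\otimes I_d$. We count optimal points by the Kac–Rice formula instead. This method was applied to smooth empirical risks in [10, 11], and the variational expression for the determinant in step 2 below also appears in [11]. Here we need matching bounds in both directions for a nonsmooth problem whose multipliers can lose rank.

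Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\mathbb B$ the unit ball of $\mathbb R^d$. We write $\Pi_M$ for the projection onto the column space of $M$. Positive constants $c,C$ do not depend on $n$.

## 2 Asymptotics

We first put the results for the block model in a convenient form. Let $g$ be standard normal in $\mathbb R^d$ and $u$ a unit vector. The threshold found in [2] is
$$\alpha_w=\frac1d\min_{\lambda\ge0}\big\{\beta(d+\lambda^2)+(1-\beta)\mathbb E(|g|-\lambda)_+^2\big\},$$
with minimizer $\lambda_0>0$. For real $t$ we always write $s=e^t$ and $\xi=(1-s^{-2})/2$. Set
$$\Lambda(t,\lambda)=\beta\log\mathbb Ee^{\xi|g-\lambda u|^2}+(1-\beta)\log\mathbb Ee^{\xi(|g|-\lambda)_+^2}.$$
The first term equals $\beta dt+\beta(s^2-1)\lambda^2/2$.

As a function of $\lambda\ge0$, $\Lambda$ is strictly convex for $t>0$. By Prékopa's theorem it is strictly concave for $t<0$. Let $\Lambda^*(t)$ be its minimum or maximum, respectively. The derivative at $\lambda=0$ shows that the optimizer is positive. Define $I_{bl}(\alpha_w)=0$ and otherwise
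$$I_{bl}(\alpha)=\min\{\Lambda^*(t)-\alpha dt:\ t(\alpha-\alpha_w)>0\}.\tag{2}$$

This minimum is attained and negative, for three reasons:

- $\Lambda^*(t)=\alpha_wdt+o(t)$ near $0$.
- $\Lambda^*(t)\ge\beta dt-C$ for $t<0$, as one sees by taking $\lambda=1$.
- $\Lambda^*(t)\ge dt-C$ for $t\ge1$, because $\mathbb Ee^{\xi(|g|-\lambda)_+^2}\ge s^de^{-\lambda s\sqrt d}$.

Put $\rho=(|g|-\lambda)_+$, and let $\mathbb E_t$ denote the Gaussian law tilted by $e^{\xi\rho^2}$. The optimal pair $(t,\lambda)$ satisfies
$$(1-\beta)\mathbb E_t\rho=\beta\lambda s^2,\qquad \beta\lambda^2s^2+(1-\beta)s^{-2}\mathbb E_t\rho^2=(\alpha-\beta)d.\tag{3}$$
At $\alpha=\alpha_w$ these equations hold with $(t,\lambda)=(0,\lambda_0)$.

**Theorem 1** ([1], Theorems 1, 4 and 6). *In the block model, the failure probability for $\alpha>\alpha_w$ and the success probability for $\alpha<\alpha_w$ are at most $e^{nI_{bl}(\alpha)+o(n)}$.*

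*Proof.* Only the notation needs translating. Put $\xi=\pm c_3/(4\gamma)$ in the bounds of [1]. The terms containing $w_1,w_2,w_3$ add up to $\Lambda(t,\lambda)$. The others add up to
$$\frac{c_3^2}{2(s^2-1)}+\max_{\varrho>0}\Big\{\mp c_3\varrho-\frac{\varrho^2-\alpha d}2+\frac{\alpha d}2\log\frac{\varrho^2}{\alpha d}\Big\}.$$
This expression equals $-\alpha dt$ at $c_3=2\sqrt{\alpha d}\,|\sinh t|$. That point is its minimizer in $c_3$ for $t>0$, which settles the upper tail.

For $t<0$ the same point is its maximizer, and [1] takes $\min_{c_3}\max_t$. The result is therefore at least (2). Now take the $c_3$ belonging to the optimal $t$ in (2). The objective is stationary at that $t$, and is concave in $1/|\xi|$ by Prékopa's theorem. Hence equality holds. ∎

The upper-tail bound of [1] is valid for every $\alpha$. So the finite concave function $\alpha\mapsto\inf_{t>0}(\Lambda^*(t)-\alpha dt)$ vanishes below $\alpha_w$. By continuity, $I_{bl}(\alpha)\to0$ as $\alpha\downarrow\alpha_w$.

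## 3 Large deviations

### 3.1 The exponent

For $x\in\mathbb R^d$ let $y$ be the nearest point of $\mathbb B$, let $w=x-y$, and let $D=\nabla w$. Inside the ball $D=0$. Outside, $D$ has eigenvalue $1$ along $x$ and $1-1/|x|$ across it. For $d\times d$ matrices $P,R,S\succ0$ and an arbitrary $d\times d$ matrix $\Gamma$, put
$$\mathcal Z=(2\pi)^{-d/2}\int e^{-\frac12y^TPy-\frac12w^TRw-y^T\Gamma w}\det(I-D+DS)\,dx,$$
$$\begin{aligned}\mathcal G={}&(1-\beta)\log\mathcal Z+\tfrac12\operatorname{tr}\Sigma(\Gamma R^{-1}\Gamma^T-P)\\&+\tfrac{1-\alpha}2\log\det P+\tfrac{\alpha-\beta}2\log\det R-(\alpha-\beta)\log\det S,\end{aligned}$$
$$\mathcal F(P,R)=\min_{S,\Gamma}\mathcal G,\qquad \mathcal E=\sup_{P,R}\mathcal F(P,R).\tag{4}$$
We will show that $\mathcal E$ is the exponent. We begin with three properties of $\mathcal G$.

*Change of variables.* The map $x\mapsto y+Sw$ is a bijection with Jacobian $\det(I-D+DS)$. Indeed, $y$ is the projection of $y+Sw$ onto $\mathbb B$ in the metric $S^{-1}$. It follows that $\mathcal G$ is invariant under $(R,S,\Gamma)\mapsto(c^2R,cS,c\Gamma)$.

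If $SPS=s^2R$ and $\Gamma=PS$, the substitution $g=P^{1/2}(y+Sw)$ gives
$$\mathcal G=(1-\beta)\log\mathbb Ee^{\xi|g-P^{1/2}y|^2}+\tfrac{s^2-1}2\operatorname{tr}\Sigma P-(\alpha-\beta)dt.\tag{5}$$
Such an $S\succ0$ always exists. Taking $t=0$ shows that $\mathcal F\le0$.

*Convexity.* Any two positive definite matrices are joined by a curve $S=Te^{\tau V}T^T$ with $V$ symmetric. For $H\succeq0$,
$$\partial_\tau^2\log\det(I+HS)\big|_{\tau=0}=\operatorname{tr}\hat DV(I-\hat D)V\ge0,\qquad\hat D=I-(I+T^THT)^{-1}.\tag{6}$$
By a limit, $\log\det(I-D+DS)$ is also convex along these curves. By Hölder's inequality, so is $\mathcal G$ when $\Gamma$ simultaneously moves along a segment. Thus critical points in $(S,\Gamma)$ are global minimizers.

*Attainment.* In an eigenbasis of $D$, with $S_J$ the principal submatrices of $S$,
$$\det(I-D+DS)=\sum_J\det S_J\prod_{j\in J}D_{jj}\prod_{j\notin J}(1-D_{jj}).\tag{7}$$
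Restricting to $|x|\le3$ and averaging over rotations gives $\mathcal Z\ge e^{-C(1+|\Gamma|)}\det(I+S)$. So $\mathcal G$ is coercive in $(S,\Gamma)$, the minimum in (4) exists, and $\mathcal E$ is finite.

**1) *Reduction to a boundary event***

Let $U$ be the $n\times d$ matrix with rows $u_1,\dots,u_k,0,\dots,0$. Let $\mathcal B=\{0\}^k\times\mathbb B^{n-k}$ and $\ell(w)=\sum_{i>k}|w_i|$. By convex duality,
$$\Psi:=\min\{\ell(w):Aw=0,\ \langle U,w\rangle=-1\}=\max\{\lambda:A^TN=\lambda U+y,\ y\in\mathcal B\},\tag{8}$$
where $N$ ranges over $m\times d$ matrices. The directional derivative of the objective in (1) is $\langle U,w\rangle+\ell(w)$. So, almost surely, recovery succeeds if $\Psi>1$ and fails if $\Psi<1$.

A $p\times q$ Gaussian matrix with $p\ge q\ge2$ satisfies [13, Proposition A.3]
$$\Pr(\sigma_{\min}\le v)\le\big(ev\sqrt p/(p-q+1)\big)^{p-q+1}.\tag{9}$$
Fix $K>0$ and a small $\delta>0$. By a union bound, outside probability $e^{-Kn}$,
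$$\text{every set of at most }m-\delta n\text{ columns of }A\text{ has }\sigma_{\min}\ge c(K,\delta)\sqrt n.\tag{10}$$
Likewise, for some $C=C(K)$, the following event $\mathcal A$ has probability at least $1-e^{-Kn}$:
$$\sqrt n/C\le\sigma_{\min}(A^T)\le\|A\|\le C\sqrt n,\qquad \sqrt n\,|w|\le C\ell(w)\ \text{ whenever }Aw=0.$$
For the last condition, let $J$ consist of the support and the $\lfloor(m-k)/2\rfloor$ largest other rows of $w$. Then $|w_{J^c}|\le C\ell(w)/\sqrt n$, and $|w_J|\le C|w_{J^c}|$ by (10).

Put $\pi_n(\epsilon)=\Pr(|\Psi-1|\le\epsilon,\ A\in\mathcal A)$. We claim that for small $\epsilon$ and large $n$,
$$e^{-C\epsilon n}\pi_n(\epsilon)\le\min(P_{err},P_{cor})\le3\big(\pi_n(\epsilon)+e^{-Kn}\big).\tag{11}$$

The maps $A\mapsto A(I\pm3\epsilon\Pi_U)$ multiply $\Psi$ by $1\pm3\epsilon$. They rescale only $md$ Gaussian coordinates, so on $\mathcal A$ they change the measure by a factor $e^{O(\epsilon n)}$. This proves the left inequality.

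For the right one, take $A,A'\in\mathcal A$ with $\Psi(A)<1-\epsilon$ and $\Psi(A')>1+\epsilon$. Let $w$ attain the minimum in (8) for $A$, and choose $N'$ with $A'^TN'\in U+\mathcal B$. Then
$$\epsilon\le|\langle N',(A'-A)w\rangle|\le C\|A'-A\|/\sqrt n.$$
So these two sets of matrices are at distance more than $1$ for large $n$. By Gaussian isoperimetry, the complement of their union has at least half the measure of the smaller set. This gives (11).

**2) *A determinant***

Fix $\kappa>0$ and matrices $\kappa I\preceq H_i\preceq I/\kappa$. With $a_i$ the columns of $A$, put
$$\mathcal M(A)=\sum_ia_ia_i^T\otimes H_i,\qquad\Delta=(m/e)^{md}\min_{S\succ0}\frac{\prod_i\det(I+H_iS)}{(\det S)^m}.$$
We claim that $\det\mathcal M=e^{o(n)}\Delta$ in probability, uniformly in the $H_i$.

Let $\mathcal M_i$ be $\mathcal M$ without its $i$-th term, and put $\Theta_i=(a_i\otimes I)^T\mathcal M_i^{-1}(a_i\otimes I)$. Let $\Theta$ be the partial trace of $\mathcal M^{-1}$ over $\mathbb R^m$. With probability tending to one, the spectra of $\mathcal M$ and all $\mathcal M_i$ lie in $[cn,Cn]$. Concentration of Gaussian quadratic forms and the bound $\operatorname{rank}(\mathcal M-\mathcal M_i)\le d$ then give $\max_i|\Theta_i-\Theta|=o(1)$.

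Woodbury's identity gives $(a_i\otimes I)^T\mathcal M^{-1}(a_i\otimes I)=(\Theta_i^{-1}+H_i)^{-1}$. Taking the partial trace of $\mathcal M\mathcal M^{-1}=I$, we get
$$\sum_iH_i(\Theta_i^{-1}+H_i)^{-1}=mI.$$
With $S$ in place of $\Theta_i$, this is the equation for the minimizer $S_*$ in $\Delta$. The convexity in (6) is uniformly strict on compact sets, so $\Theta=S_*+o(1)$.

Now interpolate linearly from $I$ to $H_i$. The logarithmic derivatives of $\det\mathcal M$ and $\Delta$ are
$$\sum_i\operatorname{tr}\dot H_i(\Theta_i^{-1}+H_i)^{-1}\quad\text{and}\quad\sum_i\operatorname{tr}\dot H_i(S_*^{-1}+H_i)^{-1}.$$
Both are bounded by $Cn$, and they differ by $o(n)$ in probability. At $H_i=I$, both $\det\mathcal M=\det(AA^T)^d$ and $\Delta$ equal $e^{o(n)}(n!/(n-m)!)^d$. The claim follows.

**3) *Counting zeros***

We use the Kac–Rice formula [12, Theorem 6.2, Propositions 6.5 and 6.11]. Let $F$ be a smooth Gaussian field from an open subset of $\mathbb R^q$ to $\mathbb R^q$, with every $F(\theta)$ nondegenerate. The expected number of its zeros in a Borel set is the integral over that set of
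$$p_{F(\theta)}(0)\ \mathbb E\big[|\det F'(\theta)|\ \big|\ F(\theta)=0\big].$$
Our fields will be piecewise smooth. The exceptional strata have lower dimension and almost surely contain no zero.

Fix $\eta>0$ and an independent $m\times d$ Gaussian matrix $Z$. For $\zeta,\omega\in\mathbb R^{n\times d}$ and $N\in\mathbb R^{m\times d}$, put $Q=N^TN$ and $\Omega=\omega^T\omega/n+\eta^2I$. Assume that $Q$, $\Omega$ and $\zeta^T\zeta/n$ stay in compact sets of positive definite matrices. The density at zero of $(A^TN-\zeta,\ A\omega-\eta\sqrt nZ)$ is
$$\frac{e^{-\frac12\operatorname{tr}Q^{-1}\zeta^T\zeta}}{\det(2\pi Q)^{n/2}}\cdot\frac1{\det(2\pi n\Omega)^{(m-d)/2}}\cdot\frac{e^{-|Q^{-1/2}\zeta^T\omega|^2/(2n\eta^2)}}{(2\pi n\eta^2)^{d^2/2}}.$$

Condition on this pair being zero. Then $\Pi_NA=NQ^{-1}\zeta^T$. The block $\Pi_N^\perp A\Pi_\omega$ is centered with reduced covariance, and $\Pi_N^\perp A\Pi_\omega^\perp$ keeps its law. So $A$ differs from a standard Gaussian matrix $A_0$ by rank at most $2d$, and $\|A\|/\sqrt n$ has bounded moments. We check that the conditional mean of $\det\mathcal M(A)$ is $e^{o(n)}\Delta$.

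For the upper estimate, interlacing gives, for any $b>0$,
$$\det\mathcal M(A)\le\big(1+\|\mathcal M(A)\|/(bn)\big)^{4d^2}\det(\mathcal M(A_0)+bnI).$$
The logarithm of the last determinant is an $O(1)$-Lipschitz function of $A_0$. By step 2 its median is at most $\log\Delta+Cbn+o(n)$. Apply Cauchy–Schwarz and Gaussian concentration, and let $b\to0$.

For the lower estimate, take $v\in\mathbb R^m$ and project $A^Tv$ away from the columns of $\zeta$ and $\omega$. With high probability this gives $|A^Tv|\ge c\sqrt n|\Pi_N^\perp v|$ for all $v$. Also $|A^Tv|\ge c\sqrt n|\Pi_Nv|-\|A\||\Pi_N^\perp v|$. Hence $\mathcal M(A)$ has its spectrum in $[cn,Cn]$ with high probability, and interlacing gives $\det\mathcal M(A)\ge c\det\mathcal M(A_0)$.

Finally, $dN$ pushes forward to $e^{o(n)}(2\pi e/m)^{md/2}(\det Q)^{m/2}dQ$. The product of the density, the conditional mean and $dN$ is therefore, uniformly,
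$$e^{o(n)}\ \frac{e^{-\frac12\operatorname{tr}Q^{-1}\zeta^T\zeta}\ e^{-|Q^{-1/2}\zeta^T\omega|^2/(2n\eta^2)}}{(2\pi)^{nd/2}(\det Q)^{(n-m)/2}}\ \max_{R\succ0}\Big[(\det R)^{\frac m2}e^{-\frac n2\operatorname{tr}R\Omega}\Big]\ \min_{S\succ0}\frac{\prod_i\det(I+H_iS)}{(\det S)^m}\,dQ.\tag{12}$$

In the next two steps $x\in\mathbb R^{n\times d}$, $y$ is its projection onto $\mathcal B$, and $w=x-y$. The matrix $D=\nabla w$ has diagonal blocks $D_i$, with $D_i=I$ for $i\le k$. We put
$$D'=I-D+\kappa D,\qquad D''=D+\kappa(I-D),\qquad H=D''D'^{-1}.$$
For fixed $S$, the expansion (7) shows that
$$1\le\frac{\det D_i'\,\det(I+H_iS)}{\det(I-D_i+D_iS)}\le1+C(S)\kappa.\tag{13}$$

**4) *Upper bound***

Suppose that $A\in\mathcal A$ satisfies (10) and $|\Psi-1|\le\epsilon$. Let $\tau$ be another independent standard normal. Maximize $n\tau\lambda+\eta\sqrt n\langle Z,N\rangle$ over the feasible set on the right of (8). This set is compact and satisfies Slater's condition. A maximizer and its multiplier $w$ thus give a zero of
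$$F(x,N,\lambda)=\big(A^TN-\zeta,\ \ Aw-\eta\sqrt nZ,\ \ -\langle U,w\rangle-n\tau\big),\qquad\zeta=\lambda U+y.$$
Choose first $\delta$ and then $\eta$ small enough. We claim that with probability at least $1/10$ over $(Z,\tau)$ this zero satisfies
$$|\lambda-1|\le2\epsilon,\qquad I/C\preceq Q\preceq CI,\qquad|w|^2\le Cn,\qquad|\zeta^Tw|\le\epsilon\eta n.\tag{14}$$

Assume $\tau\in[1,2]$ and $|Z|\le2\sqrt{nd}$. All feasible $N$ are bounded, so $0\le\Psi-\lambda\le C\eta$. The bounds on $Q$ follow from $\zeta^T\zeta\succeq\lambda^2n\Sigma_n$. Moreover $\ell(w)=\langle\zeta,w\rangle+n\tau\lambda\le Cn$, and $w$ is within $C\eta\sqrt n$ of the kernel of $A$. This bounds $|w|$.

The last condition in (14) is the one that handles multipliers of nearly deficient rank. Since $\zeta^Tw=\eta\sqrt nN^TZ$, we must show that $N$ is almost uncorrelated with $Z$.

Let $N^*,y^*,w^*$ solve the problem with $Z=0$ and $\tau=1$. Then $\langle y,w^*\rangle=n\lambda$ and $\ell(w^*)=n\Psi$, so
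$$\sum_{i>k}|w_i^*|\,|y_i-y_i^*|^2\le2n(\Psi-\lambda)\le C\eta n.$$
Let $J$ consist of the support and the largest other rows of $w^*$, with $|J|=\lfloor m-\delta n\rfloor$. By (10), $\sqrt n/2\le|w^*|\le C(\delta)|w^*_{J^c}|$. Hence $|w_i^*|\ge c(\delta)$ for all $i\in J$ with $i>k$, and therefore $|A_J^T(N-N^*)|^2\le C(\delta)\eta n$.

By (10) again, the columns of $N$ lie within $C(\delta)\sqrt\eta$ of $\ker A_J^T+\operatorname{range}N^*$. This subspace depends only on $A$ and has dimension at most $\delta n+d+1$. With probability tending to one, $|N^TZ|\le(C\sqrt\delta+C(\delta)\sqrt\eta)\sqrt n$. This proves (14).

We now bound the expected number of zeros in the region (14). Put $Y=[A^T\otimes I_d,\ -\operatorname{vec}U]$, written in an eigenbasis of $D$. By Cauchy–Binet,
$$|\det F'|=\sum_J(\det Y_J)^2\prod_{j\in J}D_{jj}\prod_{j\notin J}(1-D_{jj})\le\det D'\det(Y^THY)\le\frac n\kappa\det D'\det\mathcal M(A).$$
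Apply (12) with $\omega=w$, dropping the factor that contains $\zeta^Tw$. By (13) with $\kappa\to0$, we may use $(\det S)^{-m}\prod_i\det(I-D_i+D_iS)$ for any fixed $S$.

Cover the compact range of $(Q^{-1},\alpha\Omega^{-1})$ by finitely many cells. Choose them so that replacing this pair by a fixed point $(P',R')$ of its cell costs at most $e^{\epsilon n}$. On each cell, for any $\Gamma$, insert
$$1\le\exp\big(-\operatorname{tr}\Gamma^T\zeta^Tw+\epsilon\eta n|\Gamma|\big).$$
Then drop $e^{-n\eta^2\operatorname{tr}R'/2}$ and integrate over all $x$. Each row $i>k$ contributes $\mathcal Z(P',R',S,\Gamma)$. Each row $i\le k$ contributes
$$\det S\,(\det R')^{-1/2}\exp\big(\tfrac{\lambda^2}2u_i^T(\Gamma R'^{-1}\Gamma^T-P')u_i\big).$$

Since $R'^{-1}\succeq\eta^2I$, we have $\epsilon\eta|\Gamma|\le\epsilon+C(\Sigma)\epsilon\operatorname{tr}\Sigma\Gamma R'^{-1}\Gamma^T$. Also $\lambda^2=1+O(\epsilon)$, and $\mathcal Z$ decreases in $P$ and $R$. The exponent of the cell is therefore at most
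$$\mathcal G\big((1-C\epsilon)P',(1-C\epsilon)R',S,\Gamma\big)+O(\epsilon),$$
with constants that depend only on $d$ and $\Sigma$. Choosing the minimizing $S,\Gamma$ in each cell yields
$$\pi_n(\epsilon)\le e^{n(\mathcal E+O(\epsilon))}+e^{-Kn}.\tag{15}$$

**5) *Lower bound***

Fix $P,R$ and a minimizer $(S,\Gamma)$ in (4). Constants may now depend on these matrices. Put $z=U+y$, and draw $x$ with density proportional to
$$\mathcal W(x)=\frac{(\det P)^{\frac{n-m}2}(\det R)^{\frac m2}}{(2\pi)^{nd/2}(\det S)^m}\,e^{-\frac12\operatorname{tr}Pz^Tz-\frac12\operatorname{tr}Rw^Tw-\operatorname{tr}\Gamma^Tz^Tw}\prod_i\det(I-D_i+D_iS).$$
Its rows are independent, and $\int\mathcal W=e^{n\mathcal F(P,R)+o(n)}$. Stationarity in $\Gamma$ says that $z^Tw/n\to0$ in probability. Stationarity in $S$ says that $S$ is a critical point, hence a minimizer, of
$$\phi(S')=(1-\beta)\,\mathbb E\log\det(I-D_n+D_nS')-(\alpha-\beta)\log\det S'.\tag{16}$$

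Take $\kappa=\eta^2$. The minimizers in (12) stay in a compact set, on which the law of large numbers is uniform. Using (13), with probability tending to one we have $|w|^2\le Cn$, $\ell(w)\ge cn$, $|z^Tw|\le\kappa n$, and
$$\det D'\,\min_{S'}\frac{\prod_i\det(I+H_iS')}{(\det S')^m}\ \ge\ e^{-\kappa n}\,\frac{\prod_i\det(I-D_i+D_iS)}{(\det S)^m}.$$
Call such an $x$ typical. Consider the field
$$F(x,N)=(A^TN-\zeta,\ A\omega-\eta\sqrt nZ),\qquad\zeta=z+\kappa w,\quad\omega=w+\kappa y.$$
Its Jacobian has absolute value $\det D'\det\mathcal M(A)$.

The field has at most one zero. Indeed, two zeros would satisfy $\langle\zeta-\zeta',\omega-\omega'\rangle=0$. Since $\langle y-y',w-w'\rangle\ge0$, this forces $x=x'$, and then $N=N'$.

Integrate (12) over typical $x$ and $\|Q-P^{-1}\|\le\eta$, using our fixed $R$ in the maximum. As $|\zeta^T\omega|\le C\eta^2n$, the integrand is at least $e^{-C\eta n}\mathcal W(x)$. A zero with typical $x$ thus exists with probability at least $e^{n(\mathcal F(P,R)-C\eta)}$.

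Suppose such a zero exists, $A\in\mathcal A$, and $|Z|\le C(K)\sqrt n$. Every $w'$ feasible on the left of (8) satisfies
$$0=\langle\zeta,w'\rangle\le-1+(1+C\kappa)\ell(w'),$$
so $\Psi\ge1-C\kappa$. On the other hand, $w$ is within $C\eta\sqrt n$ of the kernel, $\langle U,w\rangle+\ell(w)=\langle z,w\rangle=O(\kappa n)$, and $\ell(w)\ge cn$. So $\Psi\le1+C\eta$. Consequently
$$\pi_n(C\eta)\ge e^{n(\mathcal F(P,R)-C\eta)}-2e^{-Kn}.\tag{17}$$

The five steps prove the main formula.

**Theorem 2** (Exact exponent; jointly sparse $\tilde X$). *For every $d\ge1$, $0<\beta<\alpha<1$ and $\Sigma\succ0$, with $\mathcal E$ as in (4),*
$$\lim_{n\to\infty}\frac1n\log\min(P_{err},P_{cor})=\mathcal E.$$

*Proof.* Fix $P,R$ and $K>1-\mathcal F(P,R)$. Combine (11) with (15) and (17), and let $\epsilon,\eta\to0$. Then take the supremum over $P,R$ in the lower bound. ∎

### 3.2 Lower tail

From now on $\Sigma=\beta I/d$, so $\mathcal G$ is invariant under simultaneous orthogonal conjugation of its arguments. Let $(t,\lambda)$ be optimal in (2), and take
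$$P=R=\lambda^2I,\qquad S=sI,\qquad\Gamma=s\lambda^2I.\tag{18}$$
By (5), $\mathcal G=\Lambda(t,\lambda)-\alpha dt$ at this point. By invariance, all gradients there are scalar matrices.

Under the weight defining $\mathcal Z$, the vector $g=\lambda(y+sw)$ has the law $\mathbb E_t$, and $|w|=\rho/(\lambda s)$. Therefore
$$\operatorname{tr}\nabla_\Gamma\mathcal G=\beta s-\frac{(1-\beta)\mathbb E_t\rho}{\lambda s},\qquad s\operatorname{tr}\nabla_S\mathcal G=(1-\beta)\,\mathbb E_t\operatorname{div}\frac{\rho g}{|g|}-(\alpha-\beta)d.$$
Integration by parts turns the last expectation into $\mathbb E_t(\lambda\rho+s^{-2}\rho^2)$. Both traces vanish by (3). Hence for every $\alpha\in(\beta,1)$,
$$\mathcal E\ge\mathcal F(\lambda^2I,\lambda^2I)=I_{bl}(\alpha).\tag{19}$$
In particular $\mathcal E=0$ at $\alpha_w$. Scale invariance and $\partial_\lambda\Lambda=0$ show that the gradients in $P$ and $R$ vanish at (18) as well.

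Now let $\alpha<\alpha_w$, $t<0$, and let $P,R$ be arbitrary. In (5) we have $\xi<0$ and $|g-P^{1/2}y|\ge\operatorname{dist}(g,P^{1/2}\mathbb B)$.

The functional $B\mapsto\log\mathbb Ee^{\xi\operatorname{dist}^2(g,B)}$ on convex bodies is continuous, increasing and rotation invariant. By Prékopa–Leindler it is concave under Minkowski combinations. The Minkowski average of the rotations of $P^{1/2}\mathbb B$ is a ball of radius at most $\lambda'=(\operatorname{tr}P/d)^{1/2}$. It follows that
$$\mathcal F(P,R)\le\Lambda(t,\lambda')-\alpha dt\le\Lambda^*(t)-\alpha dt.\tag{20}$$

**Theorem 3** (Lower tail; isotropic $\tilde X$). *For every $d$ and $\beta<\alpha<\alpha_w$, we have $\frac1n\log P_{cor}\to I_{bl}(\alpha)$.*

*Proof.* By (19) and (20), $\mathcal E=I_{bl}<0$. The probability $P_{err}$ decreases in $m$. If it were the smaller one along a subsequence, it would also be exponentially small at $\alpha_w$, where $\mathcal E=0$. ∎

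### 3.3 Upper tail

Above the threshold $\xi>0$, and the symmetrization argument is no longer available. We show that (18) nevertheless remains optimal on an interval. Let $d\ge2$, and use scale invariance to normalize $\det R=\det P$.

**1) *Near-maximizers are nearly scalar***

We claim that if $\alpha\to\alpha_w$ and $\mathcal F(P,R)\to0$ along a sequence, then $P,R\to\lambda_0^2I$.

Let $(z,w)$ be a single row under the law of step 5. It carries a label. With probability $\beta$ the label is $\{u\}$, with $u$ uniform on the sphere, and $z=u$. Otherwise the label is $\mathbb B$. Put $Q_z=\mathbb Ezz^T$ and $Q_w=\mathbb Eww^T$, and recall that $\mathbb Ezw^T=0$. If $h$ denotes differential entropy given the label, then
$$\begin{aligned}\mathcal F(P,R)={}&\big[h(z+Sw)-\alpha\log\det S\big]-\tfrac d2\log2\pi\\&+\tfrac12\big[(1-\alpha)\log\det P-\operatorname{tr}PQ_z\big]+\tfrac12\big[\alpha\log\det R-\operatorname{tr}RQ_w\big].\end{aligned}$$

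Keep the law fixed. Replace $P,R$ by $P'=(1-\alpha)Q_z^{-1}$ and $R'=\alpha Q_w^{-1}$, which maximize their brackets. Replace $S$ by the solution of $S'P'S'=R'$. By (16), this does not decrease the first bracket.

Put $T=P'^{1/2}$, $\hat z=Tz$, $\hat w=TS'w$ and $g=\hat z+\hat w$. The new value is minus the relative entropy of $g$, given the label, with respect to the standard Gaussian. So this relative entropy tends to zero, and the eigenvalues of $P'^{-1}P$ and $R'^{-1}R$ tend to one. By Talagrand's transport inequality, $g$ is $o(1)$-close in $L^2$ to a standard normal vector independent of the label.

Let $z_0$ be the projection of $g$ onto $\lambda_0$ times the label set, and let $w_0=g-z_0$. These are Lipschitz functions of $g$. By (3) at $t=0$,
$$\mathbb Ez_0w_0^T=o(1),\qquad\mathbb Ez_0z_0^T=(1-\alpha)I+o(1).$$
Since $z$ belongs to the label set, $\lambda_0\mathbb E\langle z,w_0\rangle\le\mathbb E\langle z_0,w_0\rangle=o(1)$. But $\mathbb E\hat zg^T=\mathbb E\hat z\hat z^T=(1-\alpha)I$, so
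$$\mathbb E\langle z,w_0\rangle=\tfrac12\mathbb E(\hat z-z_0)^TT^{-1}(\hat z-z_0)+o(1).$$
Both $T$ and $T^{-1}$ are bounded, because $\Sigma\preceq Q_z\preceq I$. Hence $\hat z-z_0\to0$ and $\hat w-w_0\to0$ in $L^2$. The labels $\{u\}$ now give $T\to\lambda_0I$.

On the label $\mathbb B$, the vector $w=M\hat w$ is parallel to $z$, where $M=(TS')^{-1}$. Any limit of $M/\|M\|$ therefore has every direction as an eigenvector, and is scalar. Since $Q_w=\alpha MM^T$, the claim follows.

**2) *Strict concavity near the threshold***

Consider (18) at $\alpha=\alpha_w$, and write $\lambda=\lambda_0$. The Hessian $\mathcal H$ of $\mathcal G$ in $(S,\Gamma)$ is positive definite. If $\Gamma$ moves, this follows from the quadratic term. If only $S$ moves, it follows from (6), because $\operatorname{tr}DV(I-D)V=0$ for all $x$ forces $V=0$.

By the implicit function theorem, $\mathcal F$ is smooth in $(\alpha,P,R)$ near this point. We show that its Hessian in $(P,R)$ is negative definite under our normalization.

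Parametrize $P=Q^{-1}$ and $R=SPS$ with $\det S=1$. At $(S,\Gamma)=(S,PS)$ we have $\mathcal G=0$ by (5). If $b$ is the gradient in $(S,\Gamma)$ there, then
$$\mathcal F=-\tfrac12\langle b,\mathcal H^{-1}b\rangle(1+o(1)).$$
So it suffices to show that the differential of $b$ is injective.

At this point $v=y+Sw$ is $N(0,Q)$. Up to invertible factors, the two components of $b$ are
$$b_1=\mathbb E\nabla_vy-\frac{1-\alpha}{1-\beta}I,\qquad b_2=\mathbb Eyw^T-\frac{\beta}{(1-\beta)d}S^{-1}.$$
Scaling $Q$ changes $\operatorname{tr}b_2$ at a positive rate. On pairs of traceless symmetric directions, Schur's lemma reduces the differential to a $2\times2$ matrix, which we now compute.

At the base point write $v=r\theta/\lambda$, with $r\sim\chi_d$ and $\theta$ uniform on the sphere. Put
$$\mu=(r/\lambda-1)_+,\qquad\nu=\mu/(1+\mu),\qquad a=\mathbb E\,r\mathbf 1_{\{r>\lambda\}}.$$
By (3), $\mathbb E\mu=\beta/(1-\beta)$. For a traceless symmetric $V\neq0$, put $q=\theta^TV\theta$. Then
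$$\mathbb E(|V\theta|^2-q^2)=\tfrac d2\mathbb Eq^2,\qquad\tfrac1d\operatorname{tr}V^2=\tfrac{d+2}2\mathbb Eq^2.$$

The variation $\dot Q=VQ$ multiplies the density of $v$ by $r^2q/2$ to first order. Moreover $\operatorname{tr}V\nabla_vy=-q(\lambda/r)\mathbf 1_{\{r>\lambda\}}$ and $\operatorname{tr}Vyw^T=\mu q$.

For the variation $\dot S=V$, differentiate $v=(I+\mu S)\theta$ outside the ball. This gives $\dot\mu=-\mu q$ and $\dot\theta=-\nu(V\theta-q\theta)$. We also use $\mathbb E\nabla_vy=\mathbb E[yv^T]Q^{-1}$.

Divided by $\frac12\mathbb Eq^2$, the derivatives of $\operatorname{tr}Vb_1$ and $\operatorname{tr}Vb_2$ along these two variations are
$$\begin{pmatrix}-\lambda a&-d\lambda^2\,\mathbb E\mu\\ \mathbb E\mu r^2&d\,\mathbb E\mu(1-2\nu)\end{pmatrix}.$$
Integration by parts gives $\mathbb E\mu r^2=d\,\mathbb E\mu+a/\lambda$. The determinant is therefore
$$d^2\lambda^2(\mathbb E\mu)^2+2d\lambda a\,\mathbb E\mu\nu>0.$$
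Thus $\mathcal F$ is strictly concave on a fixed coordinate neighbourhood of $(\lambda_0^2I,\lambda_0^2I)$ for all $\alpha$ near $\alpha_w$.

**Theorem 4** (Upper tail; isotropic $\tilde X$). *Let $d\ge2$. For $\alpha_w<\alpha<1$,*
$$\frac1n\log P_{err}\to\mathcal E,\qquad I_{bl}(\alpha)\le\mathcal E<0.$$
*There is $\alpha_1=\alpha_1(\beta,d)>\alpha_w$ such that $\mathcal E=I_{bl}(\alpha)$ for $\alpha_w<\alpha\le\alpha_1$.*

*Proof.* Recall that $I_{bl}\to0$ as $\alpha\downarrow\alpha_w$. By the first step, for $\alpha$ near $\alpha_w$ all points with $\mathcal F\ge I_{bl}$ lie in the neighbourhood of the second step. One of them is the critical point (18), which is therefore the maximizer.

As in Theorem 3, monotonicity in $m$ and $\mathcal E(\alpha_w)=0$ show that $P_{err}$ is the exponentially small probability there. By monotonicity it stays exponentially small for larger $\alpha$. Theorem 2 and (19) give the rest. ∎

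## 4 Finite dimensions

### 4.1 Failure along one direction

The joint problem has a cheap way to fail, since a single bad vector in $\ker A$ is enough. Choose a unit vector $e\in\mathbb R^d$ with $|Ue|^2\ge k/d$.

For $m=n-1$, the kernel of $A$ is distributed as the span of a standard normal vector $g\in\mathbb R^n$. Testing $w=\pm ge^T$ and using monotonicity in $m$, we get for all $m<n$
$$P_{err}\ge\Pr\Big(\sum_{i>k}|g_i|<\sqrt{k/d}\,|g_1|\Big).$$
For $\alpha>\alpha_w$, Cramér's theorem then gives
$$\mathcal E\ge\min_{\theta\ge0}\Big\{\tfrac\beta2\theta^2+(1-\beta)\log\mathbb Ee^{-\theta\sqrt d\,|g_1|}\Big\}.\tag{21}$$
For the block model, take $\lambda=\theta/s$ in (2). Letting $\alpha\uparrow1$ and then $t\to\infty$ gives
$$\limsup_{\alpha\uparrow1}I_{bl}(\alpha)\le\min_{\theta\ge0}\Big\{\tfrac\beta2\theta^2+(1-\beta)\log\mathbb Ee^{-\theta\chi_d}\Big\}.\tag{22}$$

**Theorem 5** (Symmetry breaking; isotropic $\tilde X$). *For every $d\ge2$ and $\beta\in(0,1)$ there is $\alpha_2<1$ such that $\mathcal E>I_{bl}(\alpha)$ for $\alpha_2<\alpha<1$. In this range the scalar point (18) is not optimal in (4), and joint recovery fails exponentially more often than block-sparse recovery.*

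*Proof.* The minimum in (21) is attained at some $\theta>0$. The function $v\mapsto e^{-\theta\sqrt v}$ is strictly convex, and $\chi_d^2$ is an average of $d$ independent copies of $dg_1^2$. By Jensen's inequality, the right side of (22) is strictly smaller than that of (21). ∎

### 4.2 Dependence on the number of vectors

Put $p=m-k$ and $L=n-k$. Split $A=[A_1,A_2]$ after $k$ columns, and let $U_1$ be the first $k$ rows of $U$. Let $N_0$ be the least-norm solution of $A_1^TN_0=U_1$, and put $Q_0=N_0^TN_0=U_1^T(A_1^TA_1)^{-1}U_1$.

Given $A_1$, we have $A_2^TN_0=GQ_0^{1/2}$ with $G$ standard Gaussian. Let $\Pi$ be the projection onto the orthogonal complement of $A_2^T\ker A_1^T$. It is uniformly distributed with rank $L-p$, and $Q_0,G,\Pi$ are independent. By (8),
$$1/\Psi=\max\Big\{\langle Y,w\rangle:\ \Pi w=w,\ \sum_i|w_i|\le1\Big\},\qquad Y=\Pi GQ_0^{1/2}.\tag{23}$$

Testing a multiple of $Yee^T$ shows that recovery fails if $|Ye|^2>L$. Now $|Ye|^2$ is distributed as $|Ue|^2\chi^2_{n-m}/\chi^2_{p+1}$, with independent chi-square variables. So for every signal and all $k<m\le n-2$,
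$$P_{err}\ge\Pr\Big(\mathrm{Beta}\big(\tfrac{p+1}2,\tfrac{n-m}2\big)<\tfrac k{dn}\Big)\ge\Big(\frac k{dn}\Big)^{(m-k+1)/2}.\tag{24}$$

We next show that the power of $d$ in (24) is sharp for isotropic signals. Let $\alpha>\beta(2-\beta)$. Then we can fix $\delta>0$ with
$$\varrho^2:=(1+\delta)^2\,\frac{\beta}{\alpha-\beta}\cdot\frac{1-\alpha}{1-\beta}<1.$$
Below, constants do not depend on $d$, and $n$ is large in terms of $d$. We need three estimates.

*(i) The matrix $Q_0$.* It is distributed as $n\Sigma_n^{1/2}W^{-1}\Sigma_n^{1/2}$, where $W$ is a $d\times d$ Wishart matrix with $p+d$ degrees of freedom. Put $\sigma^2=\max(\|Q_0\|,1/d)$. By (9), $\mathbb E\sigma^{p-1}\le C^nd^{-(p-1)/2}$.

By Cramér's theorem, the eigenvalues $v_j$ of $W/p$ have rate $\frac p2\sum_jJ(v_j)$, where $J(v)=v-1-\log v$. We have
$$1/v\le1+\delta/4+C(e^{J(v)}-1),\qquad\sum_j(e^{J(v_j)}-1)\le e^{\sum_jJ(v_j)}.$$
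So $\sum_j1/v_j\ge(1+\delta/2)d$ forces $\sum_jJ(v_j)\ge\log(cd)$. Hence $\operatorname{tr}Q_0\le(1+\delta)\beta/(\alpha-\beta)$ outside probability $C^nd^{-p/2}$.

*(ii) The diagonal of $\Pi$.* Its Euclidean distance from its mean has expectation $O(1)$ and is a $2$-Lipschitz function on $SO(L)$. By concentration, outside probability $e^{-cn^2/d}$, at most $L/d$ indices have $\Pi_{ii}>(1+\delta)(1-\alpha)/(1-\beta)$.

*(iii) The range of $\Pi$.* Let $\mathsf K$ be the maximum of $\sqrt L|v|/\|v\|_1$ on this range. We use the volume-ratio argument of [14]. The $\ell_1$-ball of radius $\sqrt L/r$ is covered by $C^L$ Euclidean balls of radius $1/r$. A fixed point of norm at least $1/2$ lies within $1/r$ of the range with probability at most $C^Lr^{-p}$.

Hence $\Pr(\mathsf K\ge r)\le C^nr^{-p}$ and $\mathbb E\mathsf K^{p-1}\le C^n$. Averaging over Gaussian combinations of the columns of $w$ gives $\sqrt L|w|\le\mathsf K\sum_i|w_i|$ in (23).

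Now put $f^2=\sum_i(|Y_i|-\varrho)_+^2$. By (23), $1/\Psi\le\varrho+\mathsf Kf/\sqrt L$.

Condition on $Q_0$ and $\Pi$ satisfying (i) and (ii). For all but $L/d$ indices, $|Y_i|$ has mean at most $\varrho$ and variance at most $\sigma^2$. For the remaining ones $\mathbb E|Y_i|^2\le C$. So $\mathbb Ef^2\le CL\sigma^2$.

Since $f$ is $\sigma$-Lipschitz in $G$, we get $\mathbb Ef^{p-1}\le(C\sigma\sqrt L)^{p-1}$. Markov's inequality and independence now give
$$P_{err}\le C^nd^{-(p-1)/2}.\tag{25}$$

**Theorem 6** (Many vectors; isotropic $\tilde X$). *Fix $\beta(2-\beta)<\alpha<1$. As $d\to\infty$,*
$$\lim_{n\to\infty}\frac1n\log P_{err}=-\frac{\alpha-\beta}2\log d+O(1),\qquad\text{whereas}\qquad I_{bl}(\alpha)\le-cd.$$

*Proof.* For the second statement take $\lambda=(1-\beta)\sqrt d$. Laplace's method gives $\Lambda(t,\lambda)/d\to\beta(2-\beta)t+O(t^2)$, and we fix a small $t>0$. The same $\lambda$ shows that $\alpha>\alpha_w$ for large $d$, so the limit on the left exists by Theorem 4. Its value is bounded by (24) and (25). ∎

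## 5 Conclusion

Formula (4) gives the exact large deviation exponent of jointly sparse recovery with a Gaussian matrix. For isotropic signals, the block-sparse expression of [1] is exact for this problem throughout the lower tail and on an initial part of the upper tail. It cannot be used to predict very small failure probabilities. It is too optimistic near $\alpha=1$ for every $d\ge2$, and the true exponent is only logarithmic in $d$.

We have not determined where the two exponents first separate, nor proved that they separate only once.
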